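\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[parfill]{parskip}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rew}{\mathrm{rew}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\kmd}{\kappa_{\mathrm{MD}}}
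\newcommand{\krisk}{\kappa_{\mathrm{risk}}}
\newcommand{\kreg}{\kappa_{\mathrm{reg}}}
\newcommand{\zopt}{\zeta_{\mathrm{OPT}}}
\newcommand{\ravg}{r_{\mathrm{avg}}}
\newcommand{\vavg}{v_{\mathrm{avg}}}
\newcommand{\Jh}{J_{\mathrm{hard}}}
\newcommand{\Js}{J_{\mathrm{soft}}}
\newcommand{\rspo}{R_{\mathrm{SPO}}}

\title{Online Contextual Decision-Making with an Adaptive Penalty:\\
Optimal Feasibility Rates and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online contextual decision-making with a concave utility and convex resource constraints, in the model of Liu and Grigas (2022). Their predict-then-optimize method converges at rate $T^{-\alpha}$, where $\alpha\le 1/2$ is the exponent in the risk bound of the prediction model. It requires full feedback, a penalty parameter above an unknown threshold and, for soft constraints, a finite Lagrange multiplier. We give an algorithm that adjusts the penalty online and needs none of these three conditions. For soft constraints, its average regret is $\cO(T^{-\alpha})$, with no dependence on the multiplier, and its infeasibility is $\cO((J/T)^{\alpha})$. Here $J$ is logarithmic in the multiplier, and is $\cO(\log T)$ even if no multiplier exists. We prove that this trade-off, including the power of the logarithm, is optimal for every $\alpha\in(0,1/2]$. For hard constraints, the same algorithm attains the optimally tuned bound up to a logarithmic factor that does not depend on $T$. Under bandit feedback, these results hold for any compact convex decision set and use only offline regression, with $\cO(J\log\log T)$ model fits in expectation.
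\end{abstract}

\section{Introduction}\label{sec:intro}

A platform that accepts orders or displays advertisements must act before it knows what an action will earn and what it will consume. It can predict both from contextual features, and it can protect its resources by charging itself a price for them. These two tools interact badly when resources are scarce. Prices must then be high, and a high price magnifies every error in the predicted consumption. How high the price has to be is itself unknown at the outset.

The predict-then-optimize framework of \citet{eg22} judges a prediction by the quality of the decision it induces, through the Smart Predict-then-Optimize (SPO) loss. \citet{lg22} brought this framework to problems with resource constraints. They showed that a learner with excess SPO risk $\cO(n^{-\alpha})$, combined with mirror descent on the prices, has average regret $\cO(T^{-1/2}+T^{-\alpha})$. Their prices are capped by a fixed penalty $\zeta$, and their regret bound grows linearly in $\zeta$. With hard constraints, $\zeta$ must exceed the ratio of the optimal value to the budget. With soft constraints, it must exceed a Lagrange multiplier $\zopt$, which is assumed finite. When $\zopt=\infty$, balancing the terms in their argument gives only the rate $T^{-\alpha/2}$. They leave bandit feedback as an open direction.

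In this work, we replace the fixed penalty by one that moves up and down a ladder of levels according to the observed infeasibility. For soft constraints, this removes $\zopt$ from the regret bound altogether. The cost is a factor of order $(\log\min\{\zopt,T\})^{\alpha}$ in the infeasibility (Theorem~\ref{thm:soft}), and we show that every algorithm must pay it (Theorem~\ref{thm:lower}). In cumulative terms and for $\alpha=1/2$, we obtain regret $\cO(\sqrt T)$ and violation $\cO(\sqrt{T\log T})$ with no constraint qualification. For hard constraints, the lower bound on $\zeta$ is no longer needed (Theorem~\ref{thm:hard}). The ladder can run on top of the method of Liu and Grigas, provided that their risk bound scales linearly with the penalty. It can also run on top of a new bandit method, which needs only a regression guarantee on i.i.d.\ data and refits its model very rarely (Theorem~\ref{thm:calls}).

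Constrained contextual bandits were first solved for linear models and finite policy classes \citep{ad16,adl16}, and optimism gives $\tilde\cO(\sqrt T)$ bounds without a constraint qualification when there are no contexts \citep{ad14}. For general model classes, \citet{han23} and \citet{sl24} treat finitely many actions with an \emph{online} regression oracle; the latter need a known Slater margin for general constraints. Without Slater's condition, \citet{gl24} obtain regret and violation $\tilde\cO(T^{3/4})$ for parametric classes. \citet{ss26} reach $\tilde\cO(\sqrt T)$, even for adversarial contexts, when the benchmark is almost surely feasible or costs are nonnegative. Their bound for signed costs and a benchmark that is feasible on average is again of order $T^{3/4}$. All four of these papers use online oracles, and we know of no earlier reduction to offline regression with the rates obtained here. In online convex optimization with stochastic constraints, \citet{yll26}, building on the exponential potential of \citet{sv24}, obtain regret $\cO(\sqrt T)$ and violation $\cO(\sqrt T\log T)$ without Slater's condition. For a known horizon, our ladder improves this violation to the optimal $\cO(\sqrt{T\log T})$ (Appendix~\ref{app:oco}).

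Several of our tools are borrowed. The primal-dual scheme comes from \citet{ad15}. Restarting with a doubled dual parameter after a large violation appears in \citet{ch23}. Paying for a larger parameter out of past gains is the principle of parameter-free online learning \citep{sm12}, and our lower bound is similar in spirit to the price of adaptivity of \citet{ch24}. The bandit method uses the log-determinant barrier of \citet{fo20}, the epoch-by-epoch induction of \citet{sx22} (see also \citealp{xz20,qz26}), and a variant of the epoch schedule of \citet{cds13}. \citet{adl16} carried out a related induction for concave objectives, using a classification oracle.

\paragraph{Notation.}
We fix a norm $\|\cdot\|$ on $\R^m$ with dual norm $\|\cdot\|_*$, and write $d_\cV(v):=\min_{v'\in\cV}\|v-v'\|$ and $a^+:=\max\{a,0\}$. For a distribution $q$ on $\R^d$, let $\bar w(q):=\E_{w\sim q}[w]$ and $\Sigma(q):=\E_{w\sim q}[ww^\top]$. In formal statements and proofs, $\cO(\cdot)$ hides constants that depend only on $\alpha$. All policies, learners and choices of maximizers are taken to be measurable.

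\section{Online contextual convex optimization and preliminaries}\label{sec:model}

The decision-maker knows the horizon $T$, a compact convex set $\cS\subseteq\R^d$, a closed convex set $\cV\subseteq\R^m$, and a concave $L$-Lipschitz utility $u:\R^m\to\R$ with $u(0)=0$. Tuples $(x_t,r_t,V_t)\in\mathcal X\times\R^d\times\R^{d\times m}$ are i.i.d.\ with unknown law $\bbP$. In round $t$ the decision-maker sees $x_t$, chooses $w_t\in\cS$, earns $r_t^\top w_t$ and consumes $v_t:=V_t^\top w_t$. Under \emph{full feedback} it then observes $(r_t,V_t)$. Under \emph{bandit feedback} it observes only $r_t^\top w_t$ and $v_t$. With $\ravg:=\frac1T\sum_t r_t^\top w_t$ and $\vavg:=\frac1T\sum_t v_t$, the goal is to make $\ravg+u(\vavg)$ large while keeping $\vavg$ in $\cV$.

Throughout, $r$ is integrable, and $\|V^\top w\|\le D_v$ for all $w\in\cS$ almost surely, with $D_v>0$ known. We write $g^*(x)=(r^*(x),V^*(x)):=\E[(r,V)\mid x]$.

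\paragraph{Benchmark.}
A policy $\pi$ maps contexts to distributions on $\cS$. Let $\rew(\pi):=\E[r^\top\bar w(\pi(x))]$ and $\con(\pi):=\E[V^\top\bar w(\pi(x))]$. For $\delta\ge0$, let
\[
\OPT^\delta:=\sup\{\rew(\pi)+u(\con(\pi)) : d_\cV(\con(\pi))\le\delta\}.
\]
We assume that some policy has $\con(\pi)\in\cV$, and we compete with $\OPT:=\OPT^0$. Since $\cS$ is convex, this is the benchmark of \citet{lg22}. Two quantities, both unknown to the algorithm, measure the gain from relaxing the constraint:
\[
\zopt:=\sup_{\delta>0}\frac{\OPT^\delta-\OPT}{\delta}\in[0,\infty],
\qquad
\Gamma:=\sup_{\delta>0}\OPT^\delta-\OPT<\infty .
\]

\begin{example}
A request with feature $x$, uniform on $[0,1]$, earns $1$ if accepted and then fails with probability $(2x-1)^+$. Consumption counts failures, and $\cV=(-\infty,0]$ asks for none. Then $\OPT^\delta=\frac12+\sqrt\delta$ for $\delta\le\frac14$, so $\zopt=\infty$.
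\end{example}

\paragraph{Primal-dual formulation.}
For a penalty $z>0$, the function $f_z:=u-z\,d_\cV$ is concave and $L_z$-Lipschitz, where $L_z:=L+z$. Let $\Omega_z$ be the closure of the domain of the conjugate of $-f_z$. This convex set of prices lies in the dual ball of radius $L_z$ and contains every subgradient of $-f_z$. Define $\psi_z(\omega):=\max_{\|v\|\le D_v}\{f_z(v)+\omega^\top v\}$, so that
\begin{equation}\label{eq:fy}
f_z(v)\le\psi_z(\omega)-\omega^\top v\qquad\text{whenever }\|v\|\le D_v .
\end{equation}
For a nonempty set $I$ of rounds with average consumption $\bar v_I$, let
\[
\Reg(I):=|I|\,\OPT-\sum_{t\in I}r_t^\top w_t-|I|\,u(\bar v_I),
\qquad
\Vio(I):=|I|\,d_\cV(\bar v_I).
\]
We write $\Reg_s$ and $\Vio_s$ when $I=\{1,\dots,s\}$. By Jensen's inequality, both quantities are subadditive over disjoint unions. A single round has $\Vio\le 2D_v$, because $\cV$ contains a point of norm at most $D_v$.

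\section{An online algorithm using mirror descent and an adaptive penalty}\label{sec:alg}

The algorithm takes an arbitrary initial penalty $\zeta>0$; a good default is $\zeta=1+L$. We describe in turn the prediction models, the dual updates, the two subroutines that work at a fixed penalty, and the rule that changes the penalty.

\subsection{Prediction models and risk bounds}

Fix $w^*(c)\in\arg\max_{w\in\cS}c^\top w$. The SPO risk of a model $g=(\hat r,\hat V)$ at price $\omega$ is
\[
\rspo(g;\omega):=\E\big[(r-V\omega)^\top\big(w^*(r-V\omega)-w^*(\hat r(x)-\hat V(x)\omega)\big)\big].
\]
We make one assumption for each type of feedback. In both, $\alpha\in(0,1/2]$ and the constants are known.

\begin{assumption}[Full feedback]\label{as:full}
A learner maps $n$ i.i.d.\ tuples, a penalty $z$ and a price $\omega$ to a model $\hat g^n_{z,\omega}$. For all $0\le n<T$ and $z\ge\zeta$,
\[
\E\Big[\sup_{\omega\in\Omega_z}\{\rspo(\hat g^n_{z,\omega};\omega)-\rspo(g^*;\omega)\}\Big]\le\frac z\zeta\,\krisk\,(n+1)^{-\alpha}.
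\]
\end{assumption}

\begin{remark}\label{rem:scale}
At $z=\zeta$ this is Assumption 3.1 of \citet{lg22}, with $n+1$ in place of $n$ and with any learner allowed. We also require it at larger penalties. By homogeneity of the SPO loss, this amounts to asking that their bound persist when $r$ and $u$ are multiplied by a factor in $(0,1]$. For example, suppose that a regression method makes both $\E\max_w|(\hat r-r^*)(x)^\top w|$ and $\E\max_w\|(\hat V-V^*)(x)^\top w\|$ at most $\kappa(n+1)^{-\alpha}$. A plug-in decision loses at most twice the uniform error in the objective, so the assumption holds with $\krisk=2(1+L+\zeta)\kappa$.
\end{remark}

Under bandit feedback we may assume that $\cS$ spans $\R^d$, by passing to its span.

\begin{assumption}[Bandit feedback]\label{as:bandit}
We have $|r^\top w|\le D_v$ on $\cS$ almost surely. For any policy $p$ supported on extreme points of $\cS$ and any $1\le n\le T$, an oracle maps $n$ i.i.d.\ samples $(x,w,r^\top w,V^\top w)$ with $w\sim p(x)$ to a model $(\hat r,\hat V)$. The model satisfies $|\hat r(x)^\top w|\le D_v$ and $\|\hat V(x)^\top w\|\le D_v$ on $\mathcal X\times\cS$, and
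\[
\E\Big[\big((\hat r-r^*)(x)^\top w\big)^2+\big\|(\hat V-V^*)(x)^\top w\big\|^2\Big]\le\kreg^2\,n^{-2\alpha},
\]
where the expectation is over the samples and a fresh pair $(x,w)$ with $w\sim p(x)$. In this case we set $\krisk:=(1+L+\zeta)(\sqrt d\,\kreg+D_v)$.
\end{assumption}

In the Euclidean norm, least squares over a finite class $\mathcal H\ni g^*$ of bounded models gives $\alpha=1/2$ and $\kreg^2=\cO(D_v^2\log|\mathcal H|)$. An online regression oracle also yields an oracle of this form, by averaging its predictors.

\subsection{Dual updates with online mirror descent}

Let $h$ be continuous and $1$-strongly convex for $\|\cdot\|_*$ on the dual unit ball, with $\max h-\min h\le D_h$ and $D_h\ge1$. We use the following standard bound for lazy mirror descent.

\begin{lemma}[{\citealp[Theorem 2.15]{sh12}}]\label{lem:md}
Let $\Theta$ be a nonempty closed convex subset of the dual unit ball, let $\|y_t\|\le2D_v$ for $t\le n$, and let $\eta=\sqrt{D_h/n}/(2D_v)$. If $\theta_t=\arg\min_{\theta\in\Theta}\{\eta\sum_{i<t}y_i^\top\theta+h(\theta)\}$, then for all $s\le n$ and $\theta\in\Theta$,
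\[
\sum_{t\le s}y_t^\top(\theta_t-\theta)\le4D_v\sqrt{D_hn}.
\]
\end{lemma}

The routine $\mathrm{MD}(z,n)$ runs this update on $\Theta=\Omega_z/L_z$. At step $t$ it outputs the price $\omega_t=L_z\theta_t$ and receives a vector $v_t$ with $\|v_t\|\le D_v$. It then sets $y_t=v_t^\circ-v_t$, where $v^\circ_t$ attains the maximum in $\psi_z(\omega_t)$. All our bounds are expressed through
\[
\kmd:=D_v(L+\zeta)\sqrt{D_h},\qquad
\eps(n):=\kmd\,n^{-1/2}+\krisk\,n^{-\alpha},\qquad
\eps_z(n):=\frac z\zeta\,\eps(n),
\]
defined for real $n>0$. The regret bound of \citet{lg22} has the form $\cO(\eps(T))$.

\subsection{Decisions at a fixed penalty}

With full feedback we use their method, with the two dual variables merged into one.

\begin{algorithm}[H]
\caption{Full-feedback subroutine with penalty $z$ and horizon $n$ \citep{lg22}}\label{alg:full}
\For{$t=1,\dots,n$}{
Get $\omega_t$ from $\mathrm{MD}(z,n)$ and fit $(\hat r,\hat V)\gets\hat g^{t-1}_{z,\omega_t}$ on the previous $t-1$ tuples\;
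Play $w_t\gets w^*(\hat r(x_t)-\hat V(x_t)\omega_t)$ and pass $v_t$ to $\mathrm{MD}(z,n)$\;}
\end{algorithm}

With bandit feedback we must explore. For $c\in\R^d$ and $b>0$, let $q(c,b)$ maximize
\[
c^\top\bar w(q)+b\log\det\Sigma(q)
\]
over distributions $q$ on $\cS$. This distribution is supported on extreme points (Lemma~\ref{lem:logdet}), so finite and combinatorial action sets are covered by taking convex hulls.

Prices that react to each observation would make the data dependent, whereas the oracle needs i.i.d.\ data. We therefore run mirror descent in simulation, on held-out contexts, and then play the resulting mixture unchanged for a whole epoch. Let $K$ be the least nonnegative integer with $2^{(3/2)^K}\ge n$. Put $N_{-1}:=1$ and, for $0\le k\le K$,
\[
\beta_k:=2^{-(3/2)^{K-k}},\qquad N_k:=\lceil n\beta_k\rceil,\qquad b_k:=\eps_z(N_{k-1})/d .
\]
Then $N_0=1$, $2N_K\ge n$, and $b_k$ is nonincreasing.

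\begin{algorithm}[H]
\caption{Bandit subroutine with penalty $z$ and horizon $n$}\label{alg:bandit}
Set $p_0(x)\gets q(0,1)$ for all $x$\;
\For{$k=0,\dots,K$}{
Play $w_t\sim p_k(x_t)$ for $2N_k$ rounds, halting once $n$ rounds have been played in total\;
Fit $(\hat r,\hat V)$ on the first $N_k$ of these rounds, and let $\tilde x_1,\dots,\tilde x_{N_k}$ be the other contexts\;
Start a fresh copy of $\mathrm{MD}(z,N_k)$\;
\For{$s=1,\dots,N_k$}{
Get $\omega_s$ and define the policy $q_s(x):=q(\hat r(x)-\hat V(x)\omega_s,\,b_{k+1})$\;
Pass $\tilde v_s:=\hat V(\tilde x_s)^\top\bar w(q_s(\tilde x_s))$ to $\mathrm{MD}(z,N_k)$\;}
Set $p_{k+1}\gets\frac1{N_k}\sum_s q_s$\;}
\end{algorithm}

\subsection{Penalty updates}

Let $c_0:=4$ under full feedback and $c_0:=800$ under bandit feedback. For each level $j\ge1$, define an error allowance, a block length, a penalty and a threshold:
\[
R_j:=2c_0\,\frac Tj\,\eps\Big(\frac Tj\Big),\qquad
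n_j:=\Big\lceil\frac Tj\Big\rceil,\qquad
z_j:=\zeta\,\frac{2^{j-1}R_1}{R_j},\qquad
H_j:=\frac{5R_j}{\zeta}.
\]

\begin{algorithm}[H]
\caption{Online contextual decision-making with an adaptive penalty}\label{alg:main}
Set $j\gets1$\;
\While{fewer than $T$ rounds have been played}{
Start a new block $I$, with a fresh copy of the subroutine with penalty $z_j$ and horizon $n_j$\;
Run it until $\Vio(I)\ge H_j$, or $|I|=n_j$, or round $T$ has been played\;
Set $j\gets j+1$ if $\Vio(I)\ge H_j$, and $j\gets j-1$ otherwise\;}
\end{algorithm}

Since $n_1=T$ and blocks are nonempty, every block is played at a level in $\{1,\dots,T\}$.

\section{Regret bounds and analysis}\label{sec:regret}

Both theorems below concern the same algorithm, and both cover the two types of feedback.

\paragraph{Hard constraints.}
Suppose that $\cV$ contains the ball of radius $B_\cV>0$ around the origin. The process stops after the first round $\tau$ with $\frac1T\sum_{t\le\tau}v_t\notin\cV$, and $\tau=T$ if there is no such round. As in the proofs of \citet{lg22}, we set $\ravg^\tau:=\frac1T\sum_{t\le\tau}r_t^\top w_t$ and $\vavg^\tau:=\frac1T\sum_{t\le\tau}v_t$.

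\begin{theorem}\label{thm:hard}
Let $\zeta>0$, and suppose that Assumption~\ref{as:full} or Assumption~\ref{as:bandit} holds, according to the feedback. Let $Z:=\OPT^+/B_\cV$ and $\Jh:=\log_2(2+Z/\zeta)$. Then Algorithm~\ref{alg:main} satisfies
\[
\OPT-\E[\ravg^\tau+u(\vavg^\tau)]\le\cO\Big(\eps(T)+\frac Z\zeta\,\eps\Big(\frac T{\Jh}\Big)\Big).
\]
\end{theorem}

For $\zeta\ge Z$ the bound is $\cO(\eps(T))$. This is the bound in Theorem 1 of \citet{lg22}, now also under bandit feedback. For $\zeta<Z$ their theorem does not apply. With $\zeta=1+L$, our bound is at most of order
\[
\big(1+L+Z\sqrt{\Jh}\big)\big(D_v\sqrt{D_h/T}+\kappa T^{-\alpha}\big),
\]
where $\kappa$ is as in Remark~\ref{rem:scale} under full feedback, and $\kappa=\sqrt d\,\kreg+D_v$ under bandit feedback. No estimate of $\OPT$ and no minimum budget is required.

\paragraph{Soft constraints.}
Now all $T$ rounds are played, and $\cV$ need not contain the origin or have an interior.

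\begin{theorem}\label{thm:soft}
Let $\zeta>0$, and suppose that Assumption~\ref{as:full} or Assumption~\ref{as:bandit} holds, according to the feedback. Let
\[
\Js:=\log_2\Big(2+\min\Big\{\frac{\zopt}{\zeta},\,\frac{\Gamma}{\eps(T)}\Big\}\Big).
\]
Then Algorithm~\ref{alg:main} satisfies
\begin{align*}
\OPT-\E[\ravg+u(\vavg)]&\le2c_0\big(\kmd T^{-1/2}+\krisk T^{-\alpha}\big),\\
\E[d_\cV(\vavg)]&\le\cO\Big(\frac{\kmd}{\zeta}\Big(\frac{\Js}{T}\Big)^{1/2}+\frac{\krisk}{\zeta}\Big(\frac{\Js}{T}\Big)^{\alpha}\Big).
\end{align*}
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$ the second bound holds for $d_\cV(\vavg)$ itself, with $\Js+\log_2(1/\delta)$ in place of $\Js$.
\end{theorem}

The feasibility guarantee in Theorem 2 of \citet{lg22} requires $\zeta\ge2\zopt$, which makes their regret bound linear in $\zopt$. In that range $\Js\le2$, and we recover their rates. Theorem~\ref{thm:soft} allows $\zeta=1+L$ on every instance, and $\Js$ grows at most like $\log T$ even if $\zopt=\infty$. For example, take bandit feedback, a finite class $\mathcal H$, the Euclidean norm, and $D_v$ and $L$ of constant order. The cumulative regret is then $\cO(\sqrt{dT\log|\mathcal H|})$ and the cumulative violation is $\cO(\sqrt{dT\log|\mathcal H|\log T})$.

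The proofs are in Appendix~\ref{app:proofs}, and they have two parts. Lemmas~\ref{lem:full} and~\ref{lem:bandit} bound the regret plus $z$ times the violation of each subroutine, at any stopping time. Thus, in expectation, a large violation comes with a surplus in the objective. Lemma~\ref{lem:ladder} shows that the surplus from each upward move pays for the errors made at the next level, so only the error of level one remains in the regret. It also shows that reaching level $J$ certifies a surplus of order $2^J$, which limits $J$. The block lengths $T/j$ give the sharp logarithm: climbing to level $J$ costs violation of order $\sum_{j\le J}(T/j)^{1-\alpha}\approx T(J/T)^\alpha$, and a descent costs no more than $(J/T)^\alpha$ per round.

\section{Lower bounds}\label{sec:lower}

The logarithm in Theorem~\ref{thm:soft} is necessary already with full feedback, one resource and no utility.

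\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1/2]$, $A\ge1$ and $64A\le M\le T^\alpha$. There is a finite family of instances with a common $\cS$, $d\le2$, $m=1$, $\cV=(-\infty,0]$, $u=0$, $D_v=1$, rewards in $[0,1]$ and $\zopt\le M$, with the following properties.
\begin{itemize}
\item[(i)] A single learner satisfies Assumption~\ref{as:full} on the whole family, for every $\zeta>0$, with $\krisk=\sqrt2\,\zeta$.
\item[(ii)] If an algorithm has $\OPT-\E[\ravg]\le AT^{-\alpha}$ on every instance of the family, then on one of them
\[
\E[d_\cV(\vavg)]\ge\frac1{16}\Big(\frac{\log(M/A)}{T}\Big)^{\alpha}.
\]
\end{itemize}
For $\alpha=1/2$, two instances without contexts suffice, and the learner can be the sample mean.
\end{theorem}

On this family, take $D_h=1$ and $\zeta=A/24$. Theorem~\ref{thm:soft} then gives regret at most $AT^{-\alpha}$ and infeasibility $\cO((\log(M/A)/T)^\alpha)$. Algorithm~\ref{alg:main} is therefore optimal, up to constants, along the whole trade-off curve. Taking $M=T^\alpha$ and $A=T^{\alpha-c}$ for a fixed $c\in(0,\alpha]$ shows that even regret $T^{-c}$ forces infeasibility of order $(\log T/T)^\alpha$. The proof is in Appendix~\ref{app:lower}.

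\section{Conclusions and further directions}

An adaptive penalty removes the constraint qualification and the penalty threshold from online predict-then-optimize, at a cost in feasibility that we have determined up to constants. Simulated dual updates extend the results to bandit feedback with offline regression.

Our algorithm needs the horizon and the constants of the risk bound, and it discards its data between blocks. We have not optimized its constants or tested it numerically. We do not know whether the logarithm in Theorem~\ref{thm:hard} is necessary. It would also be interesting to train with decision-focused losses such as SPO+ under bandit feedback, where our analysis relies on squared error.

\appendix

\section{Proofs in Section~\ref{sec:regret}}\label{app:proofs}

Let $\cF_t$ be generated by the first $t$ tuples and the random choices made before $x_{t+1}$ is seen. The policy $\pi_t$ used in round $t$ is $\cF_{t-1}$-measurable. For $z\ge\zeta$ and $0<\beta\le1$, the definitions give
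\begin{equation}\label{eq:scale}
L_zD_v\sqrt{D_h}\le\frac z\zeta\,\kmd,
\qquad
\beta^{-\alpha}\eps(n)\le\eps(\beta n)\le\beta^{-1/2}\eps(n).
\end{equation}

\subsection{Useful lemmas}

We begin with two consequences of Lemma~\ref{lem:md}.

\begin{lemma}\label{lem:dual}
(A) For every $1\le s\le n$, with $\bar v:=\frac1s\sum_{t\le s}v_t$, the routine $\mathrm{MD}(z,n)$ satisfies
\[
\sum_{t\le s}\big(\psi_z(\omega_t)-\omega_t^\top v_t\big)\le s\,f_z(\bar v)+4L_zD_v\sqrt{D_hn}.
\]
(B) If $y_t$ are martingale differences with $\|y_t\|\le2D_v$ and $\sigma\le n$ is a stopping time, then $\E\|\sum_{t\le\sigma}y_t\|\le4D_v\sqrt{D_hn}$.
\end{lemma}

\begin{proof}
For (A), let $\bar v^\circ:=\frac1s\sum_{t\le s}v_t^\circ$, and let $\omega\in\Omega_z$ be a subgradient of $-f_z$ at $\bar v$. The left side equals $\sum_{t\le s}(f_z(v_t^\circ)+\omega_t^\top y_t)$. By concavity and Lemma~\ref{lem:md}, this is at most
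\[
s\big[f_z(\bar v^\circ)+\omega^\top(\bar v^\circ-\bar v)\big]+4L_zD_v\sqrt{D_hn},
\]
and the bracket is at most $f_z(\bar v)$.

For (B), apply Lemma~\ref{lem:md} on the whole dual unit ball and optimize over $\theta$. This gives $\|\sum_{t\le\sigma}y_t\|\le4D_v\sqrt{D_hn}-\sum_{t\le\sigma}\theta_t^\top y_t$. The last sum has mean zero, because $\theta_t$ is predictable.
\end{proof}

The next lemma is the argument of \citet{lg22}, stated at a general stopping time.

\begin{lemma}\label{lem:full}
Under Assumption~\ref{as:full}, for $z\ge\zeta$, $n\le T$ and any stopping time $1\le\sigma\le n$, Algorithm~\ref{alg:full} satisfies $\E[\Reg_\sigma+z\Vio_\sigma]\le4n\,\eps_z(n)$.
\end{lemma}

\begin{proof}
Consider the run for all $n$ rounds. Let $\cE_t\ge0$ be the excess SPO risk, at price $\omega_t$, of the model used in round $t$. The assumption is uniform over prices, so $\E\cE_t\le(z/\zeta)\krisk t^{-\alpha}$. The decisions induced by $g^*$ maximize $\rew(\pi)-\omega_t^\top\con(\pi)$. Applying \eqref{eq:fy} to feasible policies, we get
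\[
\E[(r_t-V_t\omega_t)^\top w_t\mid\cF_{t-1}]+\psi_z(\omega_t)
=\sup_\pi\{\rew(\pi)-\omega_t^\top\con(\pi)\}+\psi_z(\omega_t)-\cE_t\ge\OPT-\cE_t .
\]
Multiply by the $\cF_{t-1}$-measurable indicator of $\{t\le\sigma\}$, sum over $t$, and apply Lemma~\ref{lem:dual}(A) with $s=\sigma$. This yields
\[
\E[\Reg_\sigma+z\Vio_\sigma]\le\sum_{t\le n}\E\cE_t+4L_zD_v\sqrt{D_hn}.
\]
The claim follows from $\sum_{t\le n}t^{-\alpha}\le2n^{1-\alpha}$ and \eqref{eq:scale}.
\end{proof}

For the bandit subroutine we need the optimality condition of the log-determinant barrier; compare \citet{fo20}.

\begin{lemma}\label{lem:logdet}
The maximizer $q=q(c,b)$ exists, has $\Sigma(q)\succ0$, is concentrated on extreme points of $\cS$, and satisfies
\[
c^\top w+b\,w^\top\Sigma(q)^{-1}w\le c^\top\bar w(q)+bd\qquad\text{for all }w\in\cS.
\]
\end{lemma}

\begin{proof}
The pairs $(\bar w(q),\Sigma(q))$ form a compact set. The objective is upper semicontinuous on it, and is finite somewhere because $\cS$ spans $\R^d$. Hence a maximizer exists and has $\Sigma(q)\succ0$. The derivative of the objective toward the point mass at $w$ is $c^\top(w-\bar w(q))+b(w^\top\Sigma(q)^{-1}w-d)$, and it must be nonpositive. This expression has mean zero under $q$, so $q$-almost every $w$ maximizes it over $\cS$. It is strictly convex in $w$, so its maximizers are extreme points.
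\end{proof}

\begin{lemma}\label{lem:bandit}
Under Assumption~\ref{as:bandit}, for $z\ge\zeta$, $n\le T$ and any stopping time $1\le\sigma\le n$, Algorithm~\ref{alg:bandit} satisfies $\E[\Reg_\sigma+z\Vio_\sigma]\le800\,n\,\eps_z(n)$.
\end{lemma}

\begin{proof}
Again consider the run for all $n$ rounds. Let $F(\pi):=\rew(\pi)+f_z(\con(\pi))$, $F^*:=\sup_\pi F(\pi)\ge\OPT$ and $\Delta(\pi):=F^*-F(\pi)\ge0$. Define
\[
\cov(p,\pi):=\E_x\,\E_{w\sim\pi(x)}\big[w^\top\Sigma(p(x))^{-1}w\big].
\]
We construct random variables $X_k$ with $\E X_k\le22d$ such that, simultaneously for all policies $\pi$,
\begin{equation}\label{eq:inv}
\tfrac12\Delta(p_k)+b_k\cov(p_k,\pi)\le2\Delta(\pi)+b_kX_k .
\end{equation}
For $k=0$ we take $X_0=2d$. Indeed, $\cov(p_0,\pi)\le d$ by Lemma~\ref{lem:logdet}, and $\frac12\Delta(p_0)\le(1+L_z)D_v\le\eps_z(1)=db_0$.

Assume \eqref{eq:inv} for some $k<K$, and write $N=N_k$ and $b=b_{k+1}$. Let $\widehat\rew$, $\widehat\con$ and $\hat F$ be defined with the model fitted in epoch $k$ in place of $g^*$, and with the true distribution of $x$.

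\emph{Step 1: estimation error.}
For any vector field $a(x)$, the Cauchy--Schwarz inequality gives
\[
\big|\E_{x,\,w\sim\pi(x)}[a(x)^\top w]\big|\le\big(\E_{x,\,w\sim p_k(x)}[(a(x)^\top w)^2]\big)^{1/2}\cov(p_k,\pi)^{1/2}.
\]
Apply this to $a=\hat r-r^*$, and to $a=(\hat V-V^*)\theta$ for each $\|\theta\|_*\le1$. Let $\cE_k^2$ be $(1+L_z)^2$ times the squared error in Assumption~\ref{as:bandit} for $p=p_k$, averaged over the fresh pair only. Since $f_z$ is $L_z$-Lipschitz, $|\hat F(\pi)-F(\pi)|\le\cE_k\cov(p_k,\pi)^{1/2}$. Given the earlier epochs, the training data are i.i.d.\ under $p_k$, so
\[
\E\cE_k^2\le(1+L_z)^2\kreg^2N^{-2\alpha}\le\eps_z(N)^2/d=db^2.
\]
By the AM--GM inequality, \eqref{eq:inv} and $b\le b_k$, every $\pi$ satisfies
\begin{equation}\label{eq:est}
|\hat F(\pi)-F(\pi)|\le\frac b4\cov(p_k,\pi)+\frac{\cE_k^2}{b}
\le\frac12\Delta(\pi)+\frac b4X_k+\frac{\cE_k^2}{b}.
\end{equation}

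\emph{Step 2: simulation error.}
Integrating Lemma~\ref{lem:logdet} over $x$ and $w\sim\pi(x)$ gives, for each $s$,
\[
\widehat\rew(\pi)-\omega_s^\top\widehat\con(\pi)+b\,\cov(q_s,\pi)\le\widehat\rew(q_s)-\omega_s^\top\widehat\con(q_s)+bd .
\]
Add $\psi_z(\omega_s)$ to both sides, use \eqref{eq:fy} on the left, and average over $s$. Since $\Sigma\mapsto w^\top\Sigma^{-1}w$ is convex, we obtain
\begin{equation}\label{eq:sim}
\hat F(\pi)+b\,\cov(p_{k+1},\pi)\le\hat F(p_{k+1})+bd+\xi_k,
\end{equation}
where
\[
\xi_k:=\frac1N\sum_{s\le N}\big(\psi_z(\omega_s)-\omega_s^\top\widehat\con(q_s)\big)-f_z\big(\widehat\con(p_{k+1})\big)
\]
does not depend on $\pi$. The contexts $\tilde x_s$ are i.i.d.\ and independent of the fitted model, and $\omega_s$ is determined by the model and $\tilde x_1,\dots,\tilde x_{s-1}$. Hence $\tilde v_s-\widehat\con(q_s)$ are martingale differences of norm at most $2D_v$. We may therefore replace $\omega_s^\top\widehat\con(q_s)$ by $\omega_s^\top\tilde v_s$ in $\E\xi_k$. The two parts of Lemma~\ref{lem:dual} then give
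\[
\E\xi_k\le4L_zD_v\sqrt{D_h/N}+\frac{L_z}{N}\,\E\Big\|\sum_{s\le N}\big(\tilde v_s-\widehat\con(q_s)\big)\Big\|\le8\eps_z(N)=8db .
\]

\emph{Step 3: induction.}
Insert \eqref{eq:est}, for both $\pi$ and $p_{k+1}$, into \eqref{eq:sim}. We get
\[
\tfrac12\Delta(p_{k+1})+b\,\cov(p_{k+1},\pi)\le\tfrac32\Delta(\pi)+bX_{k+1},
\qquad
X_{k+1}:=\frac{X_k}2+\frac{2\cE_k^2}{b^2}+d+\frac{\xi_k}{b}.
\]
Also $\E X_{k+1}\le(11+2+1+8)d=22d$. This proves \eqref{eq:inv} for all $k\le K$. Letting $\Delta(\pi)\to0$ in \eqref{eq:inv} gives $\E\Delta(p_k)\le44\,\eps_z(N_{k-1})$.

\emph{Step 4: summation.}
For $k\ge1$, minimality of $K$ gives $n\beta_k>1$, so $N_k\le2n\beta_k$. Also $N_{k-1}\ge n\beta_k^{3/2}$. By \eqref{eq:scale}, $N_k\eps_z(N_{k-1})\le2\beta_k^{1/4}n\eps_z(n)$. Moreover, $\sum_k\beta_k^{1/4}\le\sum_{i\ge0}2^{-(3/2)^i/4}<4$ and $N_0\eps_z(N_{-1})=\eps_z(1)\le n\eps_z(n)$. Thus
\[
\sum_{t\le n}\E\Delta(\pi_t)\le88\sum_{k=0}^KN_k\eps_z(N_{k-1})\le792\,n\eps_z(n).
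\]
Finally, $f_z$ is concave and $L_z$-Lipschitz, so
\[
\sigma f_z\Big(\frac1\sigma\sum_{t\le\sigma}v_t\Big)\ge\sum_{t\le\sigma}f_z(\con(\pi_t))-L_z\Big\|\sum_{t\le\sigma}\big(v_t-\con(\pi_t)\big)\Big\|.
\]
Optional stopping gives $\E\sum_{t\le\sigma}r_t^\top w_t=\E\sum_{t\le\sigma}\rew(\pi_t)$. Using $\OPT\le F^*$, $\Delta\ge0$ and Lemma~\ref{lem:dual}(B), we conclude that
\[
\E[\Reg_\sigma+z\Vio_\sigma]\le\sum_{t\le n}\E\Delta(\pi_t)+4n\eps_z(n)\le800\,n\eps_z(n).\qedhere
\]
\end{proof}

The last lemma analyzes the penalty updates. Put $c_1:=36/\alpha$.

\begin{lemma}\label{lem:ladder}
Run Algorithm~\ref{alg:main} up to a stopping time $1\le\tau\le T$, and let $J$ be the highest level at which a round is played. Then:
\begin{itemize}
\item[(A)] $\E[\Reg_\tau]\le c_0\,T\eps(T)\,(4-\E[2^J])$;
\item[(B)] $\Vio_\tau\le(c_0c_1/\zeta)\,T\eps(T/J)$ almost surely;
\item[(C)] at most $3J$ blocks are played.
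\end{itemize}
\end{lemma}

\begin{proof}
The function $\eps(n)$ decreases and $n\eps(n)$ increases. Hence, for $j\le T$,
\begin{equation}\label{eq:R}
R_{j+1}\le R_j\le2R_{j+1},\qquad c_0n_j\eps(n_j)\le R_j,\qquad R_j\ge2\zeta D_v,\qquad z_j\ge\zeta .
\end{equation}
Let $I_1,\dots,I_\nu$ be the blocks, the last one truncated at $\tau$, and let $j_1,\dots,j_\nu$ be their levels. For $1\le j<J$, let $U_j$ count the steps from $j$ to $j+1$ in this sequence, and let $N_j^{\downarrow}$ count the steps from $j+1$ to $j$. The sequence starts at $1$ and reaches $J$. Each step down from $j+1$ follows a block of $n_{j+1}$ rounds. Therefore
\begin{equation}\label{eq:walk}
\max\{1,N_j^\downarrow\}\le U_j\le N_j^\downarrow+1,
\qquad
\sum_{j<J}N_j^\downarrow\,\frac T{j+1}\le T .
\end{equation}

(A) Let $W_j:=2^{j-1}R_1=z_jR_j/\zeta$, so that $z_jH_j=5W_j$. Each block starts right after a stopping time. Conditionally on the past, it sees i.i.d.\ tuples (we extend the sequence beyond $T$), and its length is a stopping time bounded by $n_{j_i}$. By Lemma~\ref{lem:full} or Lemma~\ref{lem:bandit}, and by \eqref{eq:R}, the conditional expectation of $\Reg(I_i)+z_{j_i}\Vio(I_i)$ is at most $W_{j_i}$. Whether block $i$ is played is determined before it starts. Subadditivity thus gives
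\[
\E[\Reg_\tau]\le\E\sum_{i\le\nu}\big(W_{j_i}-z_{j_i}\Vio(I_i)\big).
\]
We bound the sum on each sample path. A block followed by a step from $j$ to $j+1$ contributes at most $-4W_j$. A block followed by a step from $j+1$ to $j$ contributes at most $W_{j+1}=2W_j$. The last block contributes at most $W_J$. By \eqref{eq:walk}, the sum is at most
\[
\sum_{j<J}(2N_j^\downarrow-4U_j)W_j+W_J\le-2\sum_{j<J}W_j+W_J=2W_1-W_J=c_0T\eps(T)(4-2^J).
\]

(B) Before its last round, a block at level $j$ has violation below $H_j$. So $\Vio(I_i)\le H_{j_i}+2D_v\le6R_{j_i}/\zeta$. By \eqref{eq:R} and \eqref{eq:walk},
\[
\sum_{i\le\nu}R_{j_i}\le\sum_{j<J}\big(U_jR_j+N_j^\downarrow R_{j+1}\big)+R_1
\le3\sum_{j<J}N_j^\downarrow R_{j+1}+\sum_{j<J}R_j+R_1 .
\]
Let $Q:=2c_0T\eps(T/J)$. By \eqref{eq:scale}, $R_j\le(Q/j)(j/J)^\alpha$ for $j\le J$. It follows that $R_1\le Q$, that $\sum_{j<J}N_j^\downarrow R_{j+1}\le Q$ by \eqref{eq:walk}, and that $\sum_{j<J}R_j\le QJ^{-\alpha}\sum_{j\le J}j^{\alpha-1}\le Q/\alpha$. The total is at most $(4+1/\alpha)Q\le3Q/\alpha$. Subadditivity gives $\Vio_\tau\le18Q/(\alpha\zeta)$, as claimed.

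(C) By \eqref{eq:walk}, $\sum_{j<J}N_j^\downarrow\le J$. Hence $\nu=1+\sum_{j<J}(U_j+N_j^\downarrow)\le J+2\sum_{j<J}N_j^\downarrow\le3J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Let $\bar v:=\frac1\tau\sum_{t\le\tau}v_t$. We first show that $(T-\tau)B_\cV\le\Vio_\tau$. This is clear if $\tau=T$. Otherwise, let $v'$ be a nearest point of $\cV$ to $\bar v$, and write
\[
\vavg^\tau=\frac\tau T\,v'+\Big(1-\frac\tau T\Big)\frac{\tau(\bar v-v')}{T-\tau}.
\]
Since $\vavg^\tau\notin\cV$ and $\cV$ is convex, the vector $\tau(\bar v-v')/(T-\tau)$ is not in $\cV$. Its norm $\Vio_\tau/(T-\tau)$ therefore exceeds $B_\cV$.

Concavity and $u(0)=0$ give $Tu(\vavg^\tau)\ge\tau u(\bar v)$. Hence
\[
T\big(\OPT-\ravg^\tau-u(\vavg^\tau)\big)\le\Reg_\tau+(T-\tau)\OPT\le\Reg_\tau+Z\,\Vio_\tau .
\]
With $y:=c_1Z/\zeta$, Lemma~\ref{lem:ladder} yields
\[
\OPT-\E[\ravg^\tau+u(\vavg^\tau)]\le4c_0\eps(T)+c_0\,\E\big[y\,\eps(T/J)-2^J\eps(T)\big].
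\]
By \eqref{eq:scale}, $\eps(T/J)\le\sqrt J\,\eps(T)\le2^{J/2}\eps(T)$. The last bracket is thus positive only if $J<2\log_2y$. In that case $J=\cO(\Jh)$, and the bracket is $\cO(y\,\eps(T/\Jh))$ by \eqref{eq:scale}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}

\begin{proof}
Apply Lemma~\ref{lem:ladder} with $\tau=T$. Since $2^J\ge2$, part (A) gives the regret bound.

To bound the infeasibility, we bound $Y:=\E[2^J]$, which is finite because $J\le T$. Let $G:=\E[\ravg+u(\vavg)]-\OPT$. Part (A) states that
\[
Y\le4+\frac{G}{c_0\eps(T)}.
\]
Consider the deterministic policy $\bar\pi(x):=\frac1T\sum_t\E[\bar w(\pi_t(x))]\in\cS$. Since $\pi_t$ is independent of the $t$-th tuple, $\rew(\bar\pi)=\E\ravg$ and $\con(\bar\pi)=\E\vavg$. Jensen's inequality gives $G\le\rew(\bar\pi)+u(\con(\bar\pi))-\OPT$ and $d_\cV(\con(\bar\pi))\le\E d_\cV(\vavg)$. In particular $G\le\Gamma$, so $Y\le4+\Gamma/\eps(T)$.

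If $\zopt<\infty$, then part (B) and $\eps(T/J)\le2^{J/2}\eps(T)$ also give
\[
G\le\zopt\,\E d_\cV(\vavg)\le c_0c_1\frac{\zopt}{\zeta}\,\eps(T)\sqrt Y .
\]
Thus $Y\le4+c_1(\zopt/\zeta)\sqrt Y$, which implies $\sqrt Y\le2+c_1\zopt/\zeta$. Together, the two bounds show that $\log_2Y=\cO(\Js)$.

By Jensen's inequality, $\E J\le\log_2Y$. The map $J\mapsto\eps(T/J)$ is concave and increasing, so part (B) gives
\[
\E d_\cV(\vavg)\le\frac{c_0c_1}{\zeta}\,\eps\Big(\frac T{\log_2Y}\Big)=\cO\Big(\frac{\eps(T/\Js)}{\zeta}\Big).
\]
By Markov's inequality, $J\le\log_2Y+\log_2(1/\delta)$ with probability at least $1-\delta$. Part (B) then gives the last claim.
\end{proof}

\section{Computation cost}\label{app:cost}

Theorem 3 of \citet{lg22} reduces the number of model fits to $T^{1/\beta}$, at the price of a regret term $T^{-1/(2\beta)}$. For regression learners no polynomial trade-off is needed, even under bandit feedback.

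\begin{theorem}\label{thm:calls}
Under Assumption~\ref{as:bandit} and for $T\ge3$, Algorithm~\ref{alg:main} makes $\cO(\Js\log\log T)$ oracle calls in expectation, with hard or soft constraints. With hard constraints and $\zeta\ge\OPT/B_\cV$, a single run of Algorithm~\ref{alg:bandit} with $(z,n)=(\zeta,T)$ has regret at most $800\,\eps(T)$ and always makes $\cO(\log\log T)$ calls.
\end{theorem}

\begin{proof}
Each block makes at most $K=\cO(\log\log T)$ calls. With soft constraints there are at most $3J$ blocks, and $\E J=\cO(\Js)$ by the preceding proof. The run with hard constraints is a prefix of the run with soft constraints. For the last claim, the proof of Theorem~\ref{thm:hard} bounds $T$ times the regret of any algorithm by $\E[\Reg_\tau+Z\Vio_\tau]$. Since $Z\le\zeta$, Lemma~\ref{lem:bandit} applies.
\end{proof}

Apart from these calls, the algorithm makes $\cO(T)$ mirror descent steps and $\cO(T)$ evaluations of $q(c,b)$. To sample from $p_{k+1}(x)$, it draws $s$ uniformly and samples from $q_s(x)$. Evaluating $q(c,b)$ is a convex problem whose cost depends on $\cS$, and we make no claim that it is tractable for every $\cS$.

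\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}

In both constructions $\Omega_z=[0,z]$. Write $\lambda:=\log(M/A)$, so that $4\le\lambda\le\frac12\log T$. Let $S\in[0,1]$ be the average over the $T$ rounds of the sum of the coordinates of $w_t$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{General $\alpha$.}
The idea is that a free way to earn reward may exist, but only a rare context reveals it. Set
\[
\gamma:=\frac{\lambda}{4T}\in\Big[\frac1T,\frac12\Big],\qquad \delta:=\frac{\gamma^\alpha}2,\qquad \rho:=\frac{MT^{-\alpha}}2 .
\]
Let $\cS=\{w\in\R^2_+:w_1+w_2\le1\}$ and $r=(\rho,\rho)$, and let $e_1,e_2$ be the unit vectors. A context is a pair $(i,k)$, with an index $i$ uniform on $\{1,\dots,T^2\}$ and an independent key $k$. The instances are as follows.
\begin{itemize}
\item For each $s\in\{1,2\}^{T^2}$, under $\bbP_s$ we have $V=2\delta e_{s_i}$. The key equals $s$ with probability $\gamma$ and is blank otherwise. Playing $e_{3-s_i}$ earns the maximal reward and consumes nothing, so $\OPT=\rho$ and $\zopt=0$.
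\item Under $\bbP_\star$ the key is always blank, and $V$ is uniform on $\{2\delta e_1,2\delta e_2\}$, independently of the context. Every policy has $\con(\pi)=(\delta/\rho)\rew(\pi)$. So $\OPT=0$ and $\zopt=\rho/\delta=M(\gamma T)^{-\alpha}\le M$.
\end{itemize}

The learner outputs the true model of $\bbP_s$ if some sample has key $s$. Otherwise it outputs $\hat r=(\rho,\rho)$ and $\hat V=(\delta,\delta)$, which is the true model of $\bbP_\star$. Under $\bbP_s$ this default has $|(\hat V-V^*)^\top w|\le\delta$ on $\cS$, so its excess risk is at most $2z\delta$ on $\Omega_z$. The expected supremum in Assumption~\ref{as:full} is therefore at most
\[
2z\delta(1-\gamma)^n\le z\gamma^\alpha\exp(-\gamma n)\le z(n+1)^{-\alpha},
\]
where we used $(\gamma(n+1))^\alpha\le1+\gamma n\le\exp(\gamma n)$. This proves (i).

Let $\bar\bbP$ be the law of the whole run when $s$ is first drawn uniformly. Let $E$ be the event that all $T$ keys are blank and all $T$ indices are distinct. The indices collide with probability at most $1/2$, so
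\[
\bbP_\star(E)\ge\tfrac12,\qquad
\bar\bbP(E)\ge\tfrac12(1-\gamma)^T\ge\tfrac12\exp(-2\gamma T)=\tfrac12\sqrt{A/M}.
\]
Given $E$, the tuples have the same law under $\bar\bbP$ and $\bbP_\star$. Thus $a:=\E[S\mid E]$ is the same under both. Averaging the regret hypothesis over $s$ gives
\[
AT^{-\alpha}\ge\rho\,\bar\E[1-S]\ge\tfrac14MT^{-\alpha}\sqrt{A/M}\,(1-a).
\]
Hence $1-a\le4\sqrt{A/M}\le\frac12$. It follows that
\[
\E_\star[d_\cV(\vavg)]\ge\E_\star[\vavg]=\delta\,\E_\star[S]\ge\frac\delta4\ge\frac1{16}\Big(\frac\lambda T\Big)^\alpha,
\]
which proves (ii).

\emph{Two instances for $\alpha=1/2$.}
Now let $\cS=[0,1]$, $r=\rho:=M/\sqrt T$ and $\delta:=\sqrt{\lambda/(2T)}$. Let $V\in\{-1,1\}$ have mean $0$ under $\bbP_0$ and mean $\delta$ under $\bbP_1$. Under $\bbP_0$ we have $\OPT=\rho$ and $\zopt=0$. Under $\bbP_1$ we have $\OPT=0$ and $\zopt=\rho/\delta\le M$. Let $\hat r=\rho$, and let $\hat V$ be the sample mean, or $0$ if $n=0$. The excess risk on $\Omega_z$ is at most $z|\hat V-\E V|$, whose mean is at most $\sqrt2\,z(n+1)^{-1/2}$. This proves (i).

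The regret hypothesis under $\bbP_0$ gives $\E_0[1-S]\le A/M$. The likelihood ratio of the $T$ observations has second moment $(1+\delta^2)^T\le\sqrt{M/A}$ under $\bbP_0$. By the Cauchy--Schwarz inequality and $(1-S)^2\le1-S$, we get $\E_1[1-S]\le(A/M)^{1/4}\le\frac12$. Therefore $\E_1[d_\cV(\vavg)]\ge\delta\,\E_1[S]\ge\delta/2\ge\frac13\sqrt{\lambda/T}$.
\end{proof}

The learner in the first construction looks only at contexts, and its mean squared error is at most $\delta^2(1-\gamma)^n\le n^{-2\alpha}$. That family thus satisfies Assumption~\ref{as:bandit} with $\kreg=1$, and the lower bound applies to the bandit setting as well.

\section{Online convex optimization with stochastic constraints}\label{app:oco}

The proof of Lemma~\ref{lem:ladder} uses only subadditivity, the one-round bound on $\Vio$, and the guarantee of the subroutine at stopping times. It therefore applies to the setting of \citet{yll26}, which we normalize as follows. The set $\cS$ has Euclidean diameter at most $1$. The losses $\phi_t$ are convex, $1$-Lipschitz and fixed in advance. The constraint functions $\chi_t:\cS\to[-1,1]$ are i.i.d., convex and $1$-Lipschitz. Both functions are revealed after $w_t$ is chosen, and the comparator $w^\circ$ is any fixed point with $\E\chi_t(w^\circ)\le0$.

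\begin{corollary}
For a known horizon $T\ge2$, there is an algorithm with
\[
\E\sum_{t\le T}\big(\phi_t(w_t)-\phi_t(w^\circ)\big)\le8\sqrt T,
\qquad
\E\Big(\sum_{t\le T}\chi_t(w_t)\Big)^+=\cO(\sqrt{T\log T}).
\]
Every algorithm with regret $\cO(\sqrt T)$ has worst-case expected violation $\Omega(\sqrt{T\log T})$.
\end{corollary}

\begin{proof}
Put $\Reg(I):=\sum_{t\in I}(\phi_t(w_t)-\phi_t(w^\circ))$ and $\Vio(I):=(\sum_{t\in I}\chi_t(w_t))^+$. Both are subadditive, and one round has $\Vio\le1$.

For $z\ge1$ and horizon $n$, the subroutine runs projected online gradient descent on $w\mapsto\phi_t(w)+\omega_t\chi_t(w)$, and projected online gradient ascent on $\omega\mapsto\omega\chi_t(w_t)$ over $[0,z]$. With step sizes $1/((1+z)\sqrt n)$ and $z/\sqrt n$, their regrets on every prefix are at most $(1+z)\sqrt n$ and $z\sqrt n$. Adding the two bounds gives
\[
\Reg_\sigma+z\Vio_\sigma\le3z\sqrt n+\sum_{t\le\sigma}\omega_t\chi_t(w^\circ).
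\]
The last sum has nonpositive mean for every stopping time $\sigma\le n$. So Lemma~\ref{lem:ladder} holds with $\zeta=D_v=1$, $\alpha=1/2$, $\eps(n)=n^{-1/2}$ and $c_0=4$.

Part (A) gives the regret bound. Since $\Reg_T\ge-T$, it also gives $\E[2^J]\le4+\sqrt T$. Part (B) and Jensen's inequality then bound the violation. For the lower bound, use the two instances of Theorem~\ref{thm:lower} with $M=\sqrt T$, $\phi_t(w)=-w$ and $\chi_t(w)=V_tw$.
\end{proof}

\end{document}
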